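# Cooperation without Convergence in Sequential Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential distributed model predictive control (MPC) scheme of Köhler, Müller and Allgöwer (2023), in which a penalty on changes of the artificial reference is meant to make the closed loop settle on one periodic trajectory. We show that this can fail for the convex, continuously differentiable cooperation costs that the scheme admits. Consider two agents whose admissible references share a relatively open set of dimension at least two that contains a trajectory of full period. We construct a cost for which, on an open set of initial data, the cooperation cost tends to zero while the outputs drift forever. Their limit set is a small translate of any prescribed continuum inside a face of the cooperation set. The same cost works for all dynamics satisfying the standard tracking assumptions, all horizons and all weights, and its gradient can be Hölder continuous with any exponent below one. No other convex function of the size of the change is a remedy: for a suitable cost, the scheme either drifts or stalls outside the goal. For scalar agents, we further show that square summability of the drift cannot be improved. Our examples do not cover costs with Lipschitz gradient.

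**Keywords:** Predictive control, distributed MPC, multi-agent systems, periodic cooperation, counterexamples

## 1. Introduction

Cooperative tasks such as synchronisation usually have a continuum of solutions. A controller that lets the agents choose among them therefore has two duties: it must bring the agents to the set of solutions, and it must make them settle on one. This paper shows how far apart the two can be.

MPC with artificial references was introduced by Limon et al. (2008) and extended to periodic references by Limon et al. (2016) and J. Köhler et al. (2020). Köhler et al. (2022) let agents update artificial equilibria one after another and prove stability of the cooperation set for costs with Lipschitz partial gradients. Köhler et al. (2023) treat periodic goals and convex, continuously differentiable costs. They add a quadratic penalty on changes of the reference and state that the closed loop converges to a cooperative periodic trajectory. Such a penalty has the same purpose in Köhler et al. (2025), whose jointly optimised scheme we do not consider.

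The proof in Köhler et al. (2023) shows that the references approach the cooperation set and that their increments are square summable. This alone does not imply convergence, and the following results on the underlying Gauss–Seidel iteration do not decide the matter. With two blocks and a convex differentiable cost, limit points are optimal (Grippo and Sciandrone, 2000). With a quadratic proximal term, bounded iterates converge if the coupling has a locally Lipschitz gradient and the objective has the Kurdyka–Łojasiewicz property (Attouch et al., 2010, Thm. 9). The closest counterexample is that of Bolte and Pauwels (2022), in which exact alternating minimisation of a smooth convex function does not converge. It has no proximal term, which is the very safeguard used in the MPC scheme. Bauschke and Noll (2013) obtain a continuum of limit points for alternating projections, but with non-convex sets.

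In contrast, our examples are convex and include the penalty, the dynamics and the receding horizon. Under Assumptions 1–3 below, we prove the following for two agents.

- **The limit set can be prescribed** inside a face of the cooperation set, up to a small translation. This holds on an open set of initial data, with a cost that does not depend on the dynamics or the tuning (Theorem 2(a)).
- **Changing the penalty does not help.** If each agent's penalty is a fixed convex function of the size of the change, some cost makes the scheme drift or stall (Theorem 2).
- **Square summability is optimal.** For scalar agents and period $T\ge2$, every square-summable drift of $T-1$ phases within a fixed box occurs for some cost and initial data, up to a vanishing error (Theorem 3).

Hence the convergence theorem of Köhler et al. (2023) is false if it is read as convergence to a single periodic trajectory. Read as convergence to the cooperation set, it is unaffected.

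The idea is to tie the two references together by a short, almost horizontal leash and to pull them gently downwards. Each agent descends most cheaply by passing the other along the leash. The agents therefore leapfrog, and they can cover an infinite horizontal distance during a finite descent. Turning the leash steers them.

### 1.1 Notation

The Euclidean norm is $\|\cdot\|$, $\|x\|_Q^2=x^\top Qx$, and $|y|_{\mathcal K}$ is the distance from $y$ to $\mathcal K$. The integers from $a$ to $b$ form $\mathbb I_{a:b}$. We identify a $T$-periodic trajectory with the vector $y=(y(0),\dots,y(T-1))$ and read its argument modulo $T$. The shift $(Sy)(k)=y(k+1)$ is orthogonal. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. A continuum is a non-empty compact connected set.

## 2. Multi-agent system

There are two neighbouring agents $i\in\{1,2\}$,
$$x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad y_i(t)=h_i(x_i(t),u_i(t)),$$
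with continuous $f_i,h_i$ and compact constraint sets $\mathcal Z_i$ for $(x_i,u_i)$. The period $T\ge1$ is fixed.

**Assumption 1.** The set $\mathcal Y_i$ of admissible $T$-periodic output references is compact, convex and shift invariant. Each $y\in\mathcal Y_i$ is the output of a periodic state and input trajectory $(g_{x,i}(y),g_{u,i}(y))$ in the interior of $\mathcal Z_i$. Both maps are Lipschitz and commute with the shift, and $g_{x,i}$ is injective.

The next assumption gives the agents room to drift.

**Assumption 2.** The sets $\mathcal Y_1,\mathcal Y_2$ have the same affine hull $\mathcal A$, with $\dim\mathcal A\ge2$. The intersection $\mathcal U$ of their relative interiors contains a trajectory $y^\circ$ of least period $T$.

Let $H:\mathcal A\to\mathbb R$ be affine with unit gradient $e$. We call $H$ the *height*. The goal is to synchronise while respecting one linear bound at all times:
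$$\mathcal Y^{\rm c}=\{(y,y)\mid y\in\mathcal Y_1\cap\mathcal Y_2,\ H(S^ky)\le0\text{ for all }k\}.\tag{1}$$
We fix any $H$ for which the set
$$\mathcal B=\{y\in\mathcal U\mid H(y)=0,\ H(S^ky)<0\text{ for }k\in\mathbb I_{1:T-1}\}$$
is non-empty. Such a height exists. For $T\ge2$, normalise $y\mapsto\langle y^\circ,y-y^\circ\rangle$, and for $T=1$ take any height vanishing at $y^\circ$. The set $\mathcal B$ is convex and relatively open in $\{H=0\}$. It consists of cooperative trajectories that touch the bound once per period.

## 3. Distributed MPC scheme

We recall the scheme of Köhler et al. (2023), allowing a general penalty. Fix $N\ge1$ and $Q_i,R_i\succ0$. For $y\in\mathcal Y_i$, let $W_i(x,y)$ be the minimum of
$$\sum_{k=0}^{N-1}\Big(\|x(k)-g_{x,i}(y)(k)\|_{Q_i}^2+\|u(k)-g_{u,i}(y)(k)\|_{R_i}^2\Big)$$
plus a non-negative terminal cost. The minimum is over trajectories that start at $x$, satisfy the constraints and end in a terminal set. If there is none, $W_i(x,y)=\infty$.

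**Assumption 3.** For every admissible reference, there is a terminal control law on the terminal set. It satisfies the constraints, maps into the terminal set of the next phase, and reduces the terminal cost by at least the stage cost. Moreover, there are $c_{\rm u},\epsilon>0$ such that, for all $y\in\mathcal Y_i$,
$$W_i(x,y)\le c_{\rm u}\|x-g_{x,i}(y)(0)\|_{Q_i}^2\quad\text{if }\|x-g_{x,i}(y)(0)\|_{Q_i}\le\epsilon.\tag{2}$$

**Definition 1.** A *cooperation cost* is a convex, continuously differentiable $F:\mathcal A^2\to[0,\infty)$ whose zero set in $\mathcal Y_1\times\mathcal Y_2$ is $\mathcal Y^{\rm c}$ and which satisfies $F(y,y')=F(y',y)=F(Sy,Sy')$.

Such an $F$ is a cooperation cost in the sense of Köhler et al. (2023). Compactness gives the required $\mathcal K_\infty$ bounds, and each direction of the edge carries $F/2$.

**Algorithm 1.** The initial data are states $x_i(0)$ and references $y_i^*(0)\in\mathcal Y_i$ with $W_i(x_i(0),y_i^*(0))<\infty$.

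1. At each $t\ge1$, first Agent 1 and then Agent 2 chooses
$$y_i^*(t)\in\arg\min_{y\in\mathcal Y_i}\ W_i(x_i(t),y)+F(y,\bar y)+P_{i,t}\big(y-Sy_i^*(t-1)\big).$$
Here $\bar y=Sy_2^*(t-1)$ for Agent 1 and $\bar y=y_1^*(t)$ for Agent 2.
2. At each $t\ge0$, Agent $i$ applies the first optimal input for $W_i(x_i(t),y_i^*(t))$.

The penalties satisfy $P_{i,t}\ge0$ and $P_{i,t}(0)=0$. We assume that the minima are attained, and ties may be broken arbitrarily.

The original scheme has $P_{i,t}(\Delta)=\delta_i\|\Delta\|^2$ and initialises $y_i^*(0)$ with a minimiser of $W_i(x_i(0),\cdot)$. Initial data with zero tracking cost are therefore consistent with its initialisation.

**Definition 2.** Let $\omega\in\mathcal K_\infty$ with $\omega(r)\ge r$ on $[0,1]$. Agent $i$'s penalty is *$\omega$-flat* if $P_{i,t}(\Delta)\le C\|\Delta\|\,\omega(\|\Delta\|)$ for some $C$, all $t$ and all $\|\Delta\|\le1$. It is *sharp* if $P_{i,t}(\Delta)\ge c\|\Delta\|$ for some $c>0$ and all $t,\Delta$.

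**Remark 1.** The quadratic penalty is $\omega$-flat with $\omega(r)=r$ for every $\delta_i\ge0$. More generally, let $\psi:[0,\infty)\to[0,\infty)$ be convex with $\psi(0)=0$. Consider the penalty $\sum_k\psi(\|\Delta(k)\|)$, or $\psi$ of any norm of $\Delta$. It is sharp if $\psi'(0+)>0$. Otherwise it is $\omega$-flat with $\omega(r)=r+\psi(Cr)/r$ for a suitable $C$. Two flat penalties are both flat for the sum of their moduli.

## 4. Analysis of the closed loop

We remove the shift by setting $z_i(t)=S^{-t}y_i^*(t)$, and number the agents' *turns* by
$$p_{2t-1}=z_1(t),\qquad p_{2t}=z_2(t).$$
In turn $j\ge1$, one agent moves from $p_{j-2}$ to $p_j$ while the other rests at $p_{j-1}$. Let $E_j=W_i(x_i(t),y_i^*(t))$ for the agent and time belonging to $p_j$. For $j\ge0$, put
$$D_j=p_j-p_{j-1},\qquad V_j=F(p_{j-1},p_j)+E_{j-1}+E_j .$$

The first lemma contains all that the construction needs to know about the dynamics. As in Köhler et al. (2023), we compare keeping the reference with moving it slightly.

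**Lemma 1.** *Let Assumptions 1–3 hold. Then $V_j-V_{j+1}$ is at least the penalty paid in turn $j+1$, and $E_j\to0$. If both penalties are $\omega$-flat, there are $\theta\in(0,1)$ and $r_0,M>0$ such that, with $\Psi(r)=Mr\omega(r)$,*
$$V_j-V_{j+2}\ge\theta\big(V_j-F(p_j,p)-\Psi(\|p-p_{j-1}\|)\big)\tag{3}$$
*whenever $p$ is admissible for the agent of turn $j+1$ and $E_{j-1},E_j,\|p-p_{j-1}\|\le r_0$.*

**Proof.** Let $E_j^0\le E_j$ be the state part of the first stage cost in $E_j$. In turn $j+1$, the agent may keep its reference, shift its input and append the terminal control law. This has tracking cost at most $E_{j-1}-E^0_{j-1}$, so
$$E_{j+1}+F(p_j,p_{j+1})+\text{penalty}\le E_{j-1}-E_{j-1}^0+F(p_{j-1},p_j).\tag{4}$$
This proves the first claim and $\sum_jE_j^0<\infty$. By (2), $E_j\to0$, and $E_j^0\ge E_j/c_{\rm u}$ whenever $E_j\le\epsilon^2$.

The first stage cost of the shifted candidate shows that the current state is within $Q_i$-distance $\sqrt{E_{j-1}}$ of the kept reference. For small $r_0$ and large $M$, the bound (2) and the Lipschitz continuity of $g_{x,i}$ therefore give
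$$E_{j+1}+F(p_j,p_{j+1})\le2c_{\rm u}E_{j-1}+F(p_j,p)+\Psi(\|p-p_{j-1}\|).\tag{5}$$
Take $\theta=(1+2c_{\rm u}^2)^{-1}$, so that $2c_{\rm u}\theta=(1-\theta)/c_{\rm u}$. Combining (4) and (5) with weights $1-\theta$ and $\theta$ yields
$$V_j-V_{j+1}\ge\theta\big(V_j-E_j-F(p_j,p)-\Psi(\|p-p_{j-1}\|)\big).$$
Adding $V_{j+1}-V_{j+2}\ge E_j^0\ge\theta E_j$ proves (3). ∎

Flat penalties always lead to cooperation. The proof adapts the two-block argument of Grippo and Sciandrone (2000).

**Theorem 1.** *Let Assumptions 1–3 hold and let both penalties be $\omega$-flat. Then $V_j\to0$ for every cooperation cost and all initial data.*

**Proof.** By Lemma 1, $V_j$ and $F(p_{j-1},p_j)$ have a common limit $V_\infty$. Let $(a,b,a')$ be a limit point of $(p_{j-1},p_j,p_{j+1})$ along even $j$. Then $F(a,b)=F(a',b)=V_\infty$.

By (3), $F(p,b)+\Psi(\|p-a\|)\ge V_\infty$ for all $p\in\mathcal Y_1$ near $a$. Since $\Psi(r)=o(r)$ and $F$ is convex, $a$ minimises $F(\cdot,b)$ on $\mathcal Y_1$, and hence so does $a'$. In the same way, (3) at $j+1$ shows that $b$ minimises $F(a',\cdot)$ on $\mathcal Y_2$. Thus $(a',b)$ satisfies the first-order optimality condition on $\mathcal Y_1\times\mathcal Y_2$, and $V_\infty=0$. ∎

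**Remark 2.** Köhler et al. (2023) make one further assumption, which our costs satisfy automatically. For the shifted previous reference $y$, it asks for a point $\tilde y\in\mathcal Y_i$ and a continuous $\rho\ge0$, vanishing exactly at the minimisers of $F(\cdot,\bar y)$, with
$$\Big(\sum_k\|\tilde y(k)-y(k)\|\Big)^2\le\rho(y),\qquad F(y+s(\tilde y-y),\bar y)-F(y,\bar y)\le-(c_1s-c_2s^2)\rho(y)$$
for $s\in(0,1]$ and constants $c_1>0$, $c_2\ge0$. Let $\tilde y$ minimise $F(\cdot,\bar y)+T\|\cdot-y\|^2$ on $\mathcal Y_i$, and set $\rho(y)=F(y,\bar y)-F(\tilde y,\bar y)\ge T\|\tilde y-y\|^2$. The requirements then hold with $c_1=1$ and $c_2=0$ by convexity. The assumption also asks that $\rho\to0$ imply $F\to0$ along the closed loop, which follows from Theorem 1.

Our costs are first built without regard to differentiability. They are then smoothed by a standard infimal convolution.

**Lemma 2.** *Let $F_0:\mathcal A^2\to[0,\infty)$ be convex, symmetric and shift invariant, and let $\chi\in\mathcal K_\infty$. There is a continuously differentiable $F$ with the same three properties and the same zeros such that $0\le F\le F_0$ and:*

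*(a) $F\ge G-\kappa\chi(\kappa)$ for every $\kappa$-Lipschitz function $G\le F_0$.*

*(b) If $F_0$ is affine with gradient $g\ne0$ on a ball about $z$ of radius greater than $\chi(\|g\|)$, then $\nabla F(z)=g$.*

*(c) If $\chi(\kappa)=c\kappa^{1/\alpha}$ with $\alpha\in(0,1)$, then $\nabla F$ is $\alpha$-Hölder continuous.*

**Proof.** Set $\Omega(r)=\int_0^r\chi^{-1}$ and $F(z)=\min_{z'}\big(F_0(z')+\Omega(\|z-z'\|)\big)$. Convexity, the symmetries and the zeros are inherited. If $z'$ attains the minimum, the differentiable function $F_0(z')+\Omega(\|\cdot-z'\|)$ touches $F$ from above at $z$. Hence the convex function $F$ is differentiable there with the same gradient, and it is therefore continuously differentiable.

Part (a) follows from $\sup_{r\ge0}(\kappa r-\Omega(r))\le\kappa\chi(\kappa)$. In (b), the point $z'=z-\chi(\|g\|)g/\|g\|$ satisfies the optimality condition, and the touching function has gradient $g$ at $z$. In (c), $\Omega(r)$ is a multiple of $r^{1+\alpha}$. The touching function gives $F(z+d)\le F(z)+\langle\nabla F(z),d\rangle+C\|d\|^{1+\alpha}$ for all $z,d$, which for a convex function implies the claim. ∎

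We now construct the cost. Fix a modulus $\omega$ and a continuum $\mathcal C\subset\mathcal B$.

*The path.* Concatenating ever finer chains in $\mathcal C$ gives a sequence in $\mathcal C$ whose increments vanish and whose set of limit points is $\mathcal C$. Traverse the resulting polygon slowly, stopping smoothly at each vertex. This gives a $C^2$ curve $\gamma:[0,\infty)\to\operatorname{conv}\mathcal C$ with limit set $\mathcal C$ and $\|\gamma'\|,\|\gamma''\|\le1$. For $\tau\in(0,1]$, put
$$\Gamma(\tau)=\gamma(\log(1/\tau))+\tau e,\qquad w(\tau)=-\tau\Gamma'(\tau).$$
Then $H(\Gamma(\tau))=\tau$ and
$$\langle e,w(\tau)\rangle=-\tau,\qquad\|w\|\le2,\qquad\|w'\|\le2/\tau,\qquad\|\Gamma''\|\le2/\tau^2.\tag{6}$$
By compactness, there is $r_1>0$ such that every $y\in\mathcal A$ within $2r_1$ of $\operatorname{conv}\mathcal C$ lies in $\mathcal U$ and satisfies $H(S^ky)\le-r_1$ for $k\in\mathbb I_{1:T-1}$.

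*The leash.* Fix an integer $\nu\ge7$ and define
$$v(\tau)=\Big(\int_0^\tau\sqrt{\omega^{-1}(s^{\nu+2})}\,ds\Big)^2,\qquad L(\tau)=\{aw(\tau)\mid|a|\le v(\tau)\},\qquad\lambda(\tau)=\tau^{\nu+1}v(\tau).$$
We have $v(\tau)\le\tau^2\omega^{-1}(\tau^{\nu+2})$, and $(\sqrt v)'(\tau)\to0$ as $\tau\to0$. Hence, for every fixed $C$ and as $\eta\to0$,
$$v(\eta)\le\eta^{11},\qquad\Psi(Cv(\eta))=o(\lambda(\eta)),\qquad\frac{v(\tau)}{v(\eta)}\to1\ \text{ uniformly for }|\tau-\eta|\le C\sqrt{v(\eta)}.\tag{7}$$

*The cost.* Let $\varphi(\eta)=\max\{\eta,0\}^{\nu+1}$, with tangents $\ell_\tau(\eta)=(\nu+1)\tau^\nu\eta-\nu\tau^{\nu+1}$. Define
$$G_\tau(y,y')=\ell_\tau\Big(H\Big(\frac{y+y'}2\Big)\Big)+\tau^{\nu-1}|y'-y|_{L(\tau)},\qquad F_0(y,y')=\sup_{\tau\in(0,1],\,k}G_\tau(S^ky,S^ky').$$
Each $G_\tau$ is convex, symmetric and $(\nu+3)\tau^{\nu-1}$-Lipschitz. The supremum is finite, and $F_0\ge0$ because $G_\tau\to0$ as $\tau\to0$. Let $F$ be given by Lemma 2, with $\chi$ chosen such that
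$$(\nu+3)\,\chi\big((\nu+3)\tau^{\nu-1}\big)\le\tau^3v(\tau)\qquad\text{for }\tau\in(0,1].\tag{8}$$

The next lemma says that leaving the leash is expensive and that moving along it is cheap.

**Lemma 3.** *The function $F$ is a cooperation cost, and*
$$F\ge G_\tau-\tau\lambda(\tau)\qquad\text{for }\tau\in(0,1].\tag{9}$$
*Fix $C>0$. As $\eta\to0$, uniformly over $y\in\mathcal A$ within $r_1$ of $\operatorname{conv}\mathcal C$ with $|H(y)-\eta|\le Cv(\eta)$,*
$$F\big(y,\,y+\tfrac12v(\eta)w(\eta)\big)\le\varphi\big(H(y)-\tfrac14\eta v(\eta)\big)+o(\lambda(\eta)).\tag{10}$$

**Proof.** If $y\neq y'$, then $G_\tau(y,y')\ge\tau^{\nu-1}(\|y'-y\|-O(\tau))>0$ for small $\tau$. Moreover, $F_0(y,y)=0$ exactly when $H(S^ky)\le0$ for all $k$. So $F$ has the required zeros. Inequality (9) follows from Lemma 2(a) and (8).

For (10) it suffices to bound $F_0$. Write $v=v(\eta)$, $d=vw(\eta)/2$ and $\eta'=H(y+d/2)=H(y)-\eta v/4$. Then $\|d\|\le v$ and $\eta'=\eta+O(v)>0$. The identity
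$$\varphi(\eta')-\ell_\tau(\eta')=(\tau-\eta')^2\sum_{n=0}^{\nu-1}(n+1)\tau^n(\eta')^{\nu-1-n}$$
gives
$$G_\tau(y,y+d)-\varphi(\eta')\le\tau^{\nu-1}\big(|d|_{L(\tau)}-(\tau-\eta')^2\big).$$
The right-hand side is non-positive unless $|\tau-\eta'|<\sqrt v$. In that case, (7) gives $vw(\tau)/2\in L(\tau)$, and so $|d|_{L(\tau)}=O(v^{3/2}/\eta)$ by (6). The right-hand side is then at most $O(\eta^{\nu-2}v^{3/2})=\lambda(\eta)\,O(\sqrt v/\eta^3)=o(\lambda(\eta))$.

For $k\in\mathbb I_{1:T-1}$ and small $\eta$, the shifted terms are at most $\tau^{\nu-1}(v-r_1\tau)\le O(v^\nu)\le\varphi(\eta')$. ∎

To compare the closed loop with $\Gamma$, we use the midpoint, its height, the excess cost and the offset:
$$m_j=\tfrac12(p_{j-1}+p_j),\qquad\eta_j=H(m_j),\qquad X_j=V_j-\varphi(\eta_j),\qquad\zeta_j=m_j-\Gamma(\eta_j).$$

**Lemma 4.** *Let Assumptions 1–3 hold and let both penalties be $\omega$-flat. There are $\bar\eta\in(0,1/4]$ and $C>0$ such that*
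$$0<\eta_j\le\bar\eta,\qquad X_j\le\eta_j^{\nu-1}v(\eta_j),\qquad\|\zeta_j\|\le r_1/2\tag{11}$$
*implies $\|D_n\|\le Cv(\eta_j)$ for $n\in\mathbb I_{j:j+3}$, $\eta_{j+3}\in[\eta_j/2,2\eta_j]$, and*
$$X_{j+3}\le\eta_{j+3}^{\nu-1}v(\eta_{j+3}),\qquad\|\zeta_{j+3}-\zeta_j\|\le C\eta_j^{-\nu}(V_j-V_{j+3}).\tag{12}$$

**Proof.** Write $\eta=\eta_j$, $v=v(\eta)$, $K=\eta^{\nu-1}$, $\sigma=\varphi'(\eta)=(\nu+1)\eta K$ and $\lambda=\lambda(\eta)=\eta^2Kv$. Set
$$B=\max\{X_j,0\}+\lambda\le2Kv,\qquad D^\perp=\max_{n\in\mathbb I_{j:j+3}}|D_n|_{L(\eta)}.$$
All estimates are for $\eta\to0$ and are uniform over closed loops satisfying (11). Throughout, $n\in\mathbb I_{j:j+3}$.

*Step 1: the references stay near the leash.* Consecutive midpoints differ by the mean of two consecutive vectors $D_n$, so (6) gives $|\eta_n-\eta|\le3(\eta v+D^\perp)$. By monotonicity of $V$ and (9),
$$V_j\ge F(p_{n-1},p_n)\ge\varphi(\eta)+\sigma(\eta_n-\eta)+K|D_n|_{L(\eta)}-\eta\lambda.\tag{13}$$
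Thus $KD^\perp\le X_j+O(\lambda)+3\sigma D^\perp$. Since $\sigma=o(K)$, we obtain
$$D^\perp=O(B/K).\tag{14}$$
In particular, $\|D_n\|=O(v)$ and $\eta_n=\eta+O(v)$, which proves the first two claims. Taylor's formula gives $\varphi(\eta_n)=\varphi(\eta)+\sigma(\eta_n-\eta)+O(Kv^2)$, and $Kv^2=o(\lambda)$. With (13) and (14), this yields
$$V_j\ge\varphi(\eta_n)-o(\lambda),\qquad|\varphi(\eta_n)-\varphi(\eta)|=O(\lambda+\eta B).\tag{15}$$

*Step 2: one agent can pass the other.* As $m_{j+1}$ is the midpoint of $p_j$ and $p_{j+1}$, some $n\in\{j,j+1\}$ has $H(p_n)\le\eta_{j+1}$. The point $p_n$ is within $r_1$ of $\operatorname{conv}\mathcal C$, and $p=p_n+vw(\eta)/2$ is admissible for both agents. Also $\|p-p_{n-1}\|=O(v)$ and $E_{n-1},E_n\le V_j=o(1)$, so (3) applies at $n$. By (10), (7) and $\nu\ge7$,
$$F(p_n,p)+\Psi(\|p-p_{n-1}\|)\le\varphi(\eta_{j+1})-\tfrac{\nu+1}4\lambda+o(\lambda)\le\varphi(\eta_{j+1})-\tfrac32\lambda.$$
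Therefore
$$V_j-V_{j+3}\ge(V_j-V_n)+(V_n-V_{n+2})\ge\theta\big(V_j-\varphi(\eta_{j+1})+\tfrac32\lambda\big).$$
By (15), the right-hand side is at least $\theta\lambda$, and it is also at least $\theta(X_j-O(\lambda+\eta B))$. Together these bounds give a constant $c\in(0,1)$ with
$$V_j-V_{j+3}\ge cB.\tag{16}$$

*Step 3: the excess stays small.* From (15) and (16),
$$X_{j+3}\le X_j-cB+O(\lambda+\eta B)\le(1-c+o(1))Kv.$$
By (7), $\eta_{j+3}^{\nu-1}v(\eta_{j+3})=(1+o(1))Kv$. This proves the first part of (12).

*Step 4: the midpoint follows the path.* Write $m_{j+3}-m_j=aw(\eta)+b$ with $|a|\le3v$ and $\|b\|\le3D^\perp$. Then $\eta_{j+3}-\eta=-a\eta+\langle e,b\rangle$. Using $\Gamma'(\eta)=-w(\eta)/\eta$ and (6), we find
$$\Gamma(\eta_{j+3})-\Gamma(\eta)=aw(\eta)+O(D^\perp/\eta+v^2/\eta^2).$$
The term $aw(\eta)$ cancels in $\zeta_{j+3}-\zeta_j$. By (14) and $v^2/\eta^2\le\lambda/\eta^\nu$, what remains is $O(B/\eta^\nu)$. Now (16) completes the proof. ∎

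We can now state the main result. Let $Y_i(n)=(y_i(nT),\dots,y_i(nT+T-1))$ be Agent $i$'s actual output during the $n$-th period.

**Theorem 2.** *Fix $\mathcal Y_1,\mathcal Y_2$ and $H$ as in Section 2, a continuum $\mathcal C\subset\mathcal B$, and $\omega$ as in Definition 2. The cooperation cost $F$ constructed above has the following properties for all dynamics, horizons, weights and terminal ingredients that satisfy Assumptions 1–3.*

*(a) Let both penalties be $\omega$-flat and let $\bar\zeta>0$. On a non-empty open set of initial data, every closed loop satisfies $V_j\to0$, and the limit points of $Y_1(n)$ and of $Y_2(n)$ form the set $\mathcal C+\zeta$ for some $\|\zeta\|\le\bar\zeta$. Unless $\mathcal C$ is a point, neither the outputs nor the states converge to a periodic trajectory of any period.*

*(b) Let at least one penalty be sharp. On a non-empty open set of initial data, the references stay at a positive distance from $\mathcal Y^{\rm c}$.*

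*Both open sets contain data with zero tracking cost. If $\omega(r)=r^\beta$ with $0<\alpha<\beta\le1$, then $F$ can be chosen with $\alpha$-Hölder gradient.*

**Proof.** For small $\tau>0$, consider the data $y_i^*(0)=\Gamma(\tau)$ and $x_i(0)=g_{x,i}(\Gamma(\tau))(0)$. They have zero tracking cost, $\eta_0=\tau$, $\zeta_0=0$ and $V_0\le F_0(\Gamma(\tau),\Gamma(\tau))=\varphi(\tau)$.

(a) By continuity and (2), all nearby data satisfy (11) at $j=0$, with $\eta_0\le2\tau$ and $\|\zeta_0\|\le\tau$. Suppose that (11) holds at $0,3,\dots,j$. By (9), (11) and (12),
$$\tfrac12\eta_n^{\nu+1}\le V_n\le2\eta_n^{\nu+1}\qquad\text{for }n=0,3,\dots,j+3.\tag{17}$$
Since $V$ is non-increasing, $\eta_{j+3}\le2\eta_0\le4\tau$. Summing (12) as in the usual Łojasiewicz length estimate gives
$$\sum_{n=0,3,\dots,j}\|\zeta_{n+3}-\zeta_n\|\le2C\sum_{n=0,3,\dots,j}\frac{V_n-V_{n+3}}{V_n^{\nu/(\nu+1)}}\le2C(\nu+1)V_0^{1/(\nu+1)}=O(\tau).$$
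These bounds do not depend on $j$. For small $\tau$, induction therefore gives (11) at all multiples of three, and $\zeta_{3n}$ converges to some $\zeta$ with $\|\zeta\|\le\bar\zeta$.

Theorem 1 and (17) give $\eta_{3n}\to0$. Lemma 4 and (7) then give $D_j\to0$ and $\eta_{3n+3}/\eta_{3n}\to1$. Thus $s_n=\log(1/\eta_{3n})$ tends to infinity with vanishing increments, and
$$m_{3n}=\gamma(s_n)+\zeta+o(1)$$
has limit set $\mathcal C+\zeta$. Because $D_j\to0$, so does $z_i(nT)$.

The tracking costs and the increments of $z_i$ both vanish. By uniform continuity of $h_i$, it follows that $Y_i(n)-z_i(nT)\to0$. Likewise, the state blocks have limit set $g_{x,i}(\mathcal C+\zeta)$. Both limit sets are infinite unless $\mathcal C$ is a point. For an asymptotically periodic trajectory they would be finite.

(b) Let Agent $i$'s penalty be sharp with constant $c$. For small $\tau$, all nearby data satisfy $V_0<c\tau/4$ and $H(z_i(0))>\tau/2$. Lemma 1 gives $\sum_t\|z_i(t+1)-z_i(t)\|\le V_0/c$. Hence $H(z_i(t))>\tau/4$ for all $t$, and the claim follows from (1).

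Finally, if $\omega(r)=r^\beta$, then $v(\tau)$ is a multiple of $\tau^{2+(\nu+2)/\beta}$. Choose $\nu$ so large that $(\nu-1)/\alpha\ge5+(\nu+2)/\beta$. A small multiple of $\kappa^{1/\alpha}$ then satisfies (8), and Lemma 2(c) applies. ∎

With $\beta=1$, a single cost covers the original scheme for all $\delta_1,\delta_2\ge0$. By Remark 1, cases (a) and (b) exhaust the penalties that are fixed convex functions of the size of the change.

**Remark 3.** Assuming a Łojasiewicz inequality would not restore convergence, because the Hölder costs already satisfy one. To see this, work on a bounded set and let $m=(y+y')/2$. Taking $\tau$ to be a small multiple of $\|y-y'\|$, or of $H(S^km)$ when this is positive, gives
$$F_0(y,y')\ge c\max\{\|y-y'\|,\ \max_kH(S^km)\}^{\nu+1}.$$
Hoffman's (1952) bound says that the distance to a non-empty polyhedron is at most a constant times the largest constraint violation. It gives $F_0\ge c\,|\cdot|_{F^{-1}(0)}^{\nu+1}$, and smoothing with a multiple of $r^{1+\alpha}$ preserves this up to the constant. Convexity then yields $\|\nabla F\|\ge cF^{\nu/(\nu+1)}$.

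## 5. Example: Synchronisation of scalar agents

Let $T\ge2$, $\mathcal Y_i=[-2,2]^T$ and $H(y)=y(0)-1$. The goal (1) is then to agree on a periodic signal that never exceeds one.

First, let each agent be a delay line of length $T$. Its state in $\mathbb R^T$ holds its next $T$ outputs, and its input is appended at the end. Take $\mathcal Z_i=[-3,3]^{T+1}$, $N\ge T$, terminal equality constraints and $\delta_i>0$. Applying the reference input removes any error in $T$ steps, so (2) holds. Together with Remark 2, all assumptions of Köhler et al. (2023) are met.

For $x_i(0)\in\mathcal Y_i$, the original initialisation has the unique solution $y_i^*(0)=x_i(0)$, and all later problems are strictly convex. Theorem 2(a) thus gives an **open set of initial states** from which two linear single-input, single-output agents never converge. No tie-breaking is involved, and $T=2$ suffices.

Next, we determine how fast the drift can be. For this we use the agents
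$$x_i(t+1)=u_i(t),\qquad y_i(t)=x_i(t),\qquad\mathcal Z_i=[-3,3]^2,\tag{18}$$
with terminal equality constraints and the original quadratic penalty. Following the strategy of Bolte and Pauwels (2022), we prescribe the iterates and then fit a convex function to them.

**Theorem 3.** *Consider the agents (18) with any $T\ge2$, $N\ge1$ and $Q_i,R_i,\delta_i>0$.*

*(a) Every closed loop satisfies $\sum_t|y_i(t+T)-y_i(t)|^2<\infty$.*

*(b) Conversely, let $\hat y(t)=1$ for $t$ divisible by $T$, let $|\hat y(t)|\le1/2$ otherwise, and suppose that $\sum_t|\hat y(t+T)-\hat y(t)|^2<\infty$. Then there are a cooperation cost and initial data with zero tracking cost such that $y_i(t)-\hat y(t)\to0$ for both agents.*

**Proof.** Here $W_i(x,y)=Q_i(x-y(0))^2$, and $y_i(t)$ is entry $t\bmod T$ of $z_i(t-1)$ for $t\ge1$. By Lemma 1, the increments of $z_i$ are square summable. This gives (a), which is the estimate of Köhler et al. (2023).

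In turn $j$, the agent minimises $F(p_{j-1},p)+\frac12\|p-p_{j-2}\|_{\Pi_j}^2$ over $p$. The matrices $\Pi_j\succ0$ are diagonal, take finitely many values and do not depend on $F$. An admissible sequence $(p_j)$ is therefore the unique closed loop from its initial data if
$$\nabla_2F(p_{j-1},p_j)=-\xi_j,\qquad\xi_j:=\Pi_j(D_j+D_{j-1}),\qquad j\ge1.\tag{19}$$

*Step 1: a piecewise linear approximation.* For $j\ge0$ and $t=\lceil j/2\rceil$, let $q_j\in[-\frac12,\frac12]^{T-1}$ have the entries $\hat y(T\lfloor t/T\rfloor+k)$, $k\in\mathbb I_{1:T-1}$. Its increments are square summable. Choose a positive, non-increasing sequence $\kappa_j\to0$ for which $\mu_j=2^{-j}+\|q_{j+1}-q_j\|^2/\kappa_j$ is still summable.

Set $j_0=0$ and $j_{n+1}=j_n+l_n$, where $l_n$ is the least $l\ge1$ with $l\sum_{j=j_n}^{j_n+l-1}\mu_j\ge1$. Then $\sum_n1/l_n\le\sum_j\mu_j<\infty$. Minimality and the Cauchy–Schwarz inequality give $\|q_j-q_{j_n}\|^2\le\kappa_{j_n}$ for $j_n\le j<j_{n+1}$.

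Let $\tilde q$ interpolate $q$ linearly between the nodes $j_n$, with $\tilde q_{-1}=q_0$. Then $\tilde q_j-q_j\to0$. The increments $d_j=\tilde q_j-\tilde q_{j-1}$ are square summable, again by Cauchy–Schwarz. On the $n$-th block they are constant and of size $O(1/l_n)$. Hence, with $\mathcal J=\{j\ge1\mid d_j\ne d_{j-1}\}$,
$$\sum_{j\in\mathcal J}(\|d_j\|+\|d_{j-1}\|)<\infty.$$

*Step 2: the heights.* Choose positive $\varrho_j\to0$ with $\sum_j\|d_j\|^2/\varrho_j<\infty$. For $j\ge0$, define
$$b_j=2^{-j}+\frac{\|d_j\|^2}{\varrho_j}+\mathbf 1_{\mathcal J}(j)\big(\|d_j\|+\|d_{j-1}\|\big),\qquad a_j=c\sum_{n\ge0}2^{-|n-j|}b_n,$$
where $c>0$ makes $\sum_ja_j=\frac12$. Then $a_j\ge cb_j$ and $a_{j+1}/a_j\in[\frac12,2]$. Put
$$\tau_j=\sum_{n\ge j}a_n,\qquad p_j=(1+\tau_{j+1},\tilde q_j)\quad(j\ge-1).$$
Thus $H(p_{j-1})=\tau_j$ and $D_j=(-a_j,d_j)$.

Below, $\lesssim$ hides constants independent of $j,k\ge1$, and $\tau_{jk}=|\tau_j-\tau_k|$. We record three facts.

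- If $j\ne k$, then $a_n\le2\tau_{jk}$ for all $n$ between $j$ and $k$, inclusive.
- If $d_j\ne d_k$, then $\|d_j\|+\|d_k\|\lesssim\tau_{jk}$. To see this, use $a_n\ge cb_n$ at the first and last elements of $\mathcal J$ in $(\min\{j,k\},\max\{j,k\}]$.
- The first entry of $\xi_j$ is $O(a_j)$ because $\Pi_j$ is diagonal. The other entries are $O(\|d_j\|+a_j)$ because $d_{j-1}=d_j$ unless $j\in\mathcal J$.

They imply $\|\xi_j\|\lesssim\|D_j\|\lesssim\|D_k\|+\tau_{jk}$ and
$$|\langle\xi_j,D_k-D_j\rangle|\lesssim\tau_{jk}^2,\qquad|\langle\xi_j,D_k+D_j\rangle|\lesssim\|d_k\|^2+a_k^2+\tau_{jk}^2.\tag{20}$$
Letting $k\to\infty$ in the bound on $\|D_j\|$ also gives
$$\|\xi_j\|\lesssim\|D_j\|\lesssim\tau_j.\tag{21}$$

*Step 3: supporting affine functions.* Choose a convex $C^1$ function $\Phi_0$ on $[0,\infty)$ with $\Phi_0(0)=\Phi_0'(0)=0$ and $\Phi_0'(\tau_{k+1})\ge\varrho_k$ for all $k$. This is possible because $\varrho_k\to0$. Let $\Phi(\tau)=\Lambda(\tau^2+\Phi_0(\tau))$, and for $j\ge1$ set
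$$A_j(y,y')=\Phi(\tau_j)+\Phi'(\tau_j)(H(y)-\tau_j)-\langle\xi_j,y'-y-D_j\rangle.$$
Then $A_k(p_{k-1},p_k)=\Phi(\tau_k)>0$. Let $\mathcal K=\{(y,y)\mid y\in\mathbb R^T,\ \max_ny(n)\le1\}$. For one sufficiently large $\Lambda$, the following hold for all $j,k\ge1$.

1. If $j\ne k$, then (20) gives $A_j(p_{k-1},p_k)\le\Phi(\tau_k)-\Lambda\tau_{jk}^2+O(\tau_{jk}^2)<\Phi(\tau_k)$.
2. With the arguments exchanged, $A_j(p_k,p_{k-1})<\Phi(\tau_k)$. Indeed, $\Phi(\tau_k)-\Phi(\tau_{k+1})\ge\Lambda(\varrho_ka_k+a_k^2)$ and $\varrho_ka_k\ge c\|d_k\|^2$, so
$$\Phi(\tau_k)-A_j(p_k,p_{k-1})\ge\Lambda\big(c\|d_k\|^2+a_k^2+(\tau_j-\tau_{k+1})^2\big)-\langle\xi_j,D_k+D_j\rangle.$$
This is positive by (20) and $\tau_{jk}\le a_k+|\tau_j-\tau_{k+1}|$.
3. At a non-trivial shift of $(p_{k-1},p_k)$, in either order, both heights are at most $-\frac12$. By (21), $A_j\le-\Lambda\tau_j+O(\tau_j)<0$ there.
4. On $\mathcal K$, (21) gives $A_j\le-\Lambda\tau_j^2+O(\tau_j^2)<0$.
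5. Also by (21), $|(p_{k-1},p_k)|_{\mathcal K}^2=O(\tau_k^2)<\Phi(\tau_k)$.

*Step 4: the cost.* Let $F_0$ be the supremum of $|\cdot|_{\mathcal K}^2$ and of all $A_j$, composed with all shifts and both orders of the arguments. It is finite, convex, symmetric and shift invariant. By item 4, its zero set is $\mathcal K$.

As $j\to\infty$, $A_j\to0$ uniformly on bounded sets. Near $(p_{k-1},p_k)$, only finitely many terms can therefore compete with $A_k$. By items 1, 2, 3 and 5, $F_0=A_k$ on a ball of some radius $\epsilon_k>0$ about this point.

The gradients $\nabla A_k$ are non-zero and tend to zero. Hence some $\chi\in\mathcal K_\infty$ satisfies $\chi(\|\nabla A_k\|)<\epsilon_k$ for all $k$. Lemma 2(b) now provides a cooperation cost satisfying (19).

Start with $y_1^*(0)=p_{-1}$, $y_2^*(0)=p_0$ and zero tracking cost. The closed loop is $(p_j)$, and $p_j-(1,q_j)\to0$ gives $y_i(t)-\hat y(t)\to0$. ∎

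For example, let $\hat y(t)=\frac12\sin\big(\sqrt t/\log(t+2)\big)$ whenever $T$ does not divide $t$. The resulting closed loop satisfies
$$\sum_{t=n}^{2n}|y_i(t+T)-y_i(t)|\ge c\,\frac{\sqrt n}{\log n}$$
for some $c>0$ and all large $n$, whereas part (a) bounds this sum by $o(\sqrt n)$ for every closed loop. By Hölder's inequality, this closed loop has $\sum_t|y_i(t+T)-y_i(t)|^s=\infty$ for every $s\in[1,2)$.

## 6. Conclusion

For convex, continuously differentiable costs, the guarantee that sequential distributed MPC approaches the cooperation set cannot be strengthened to convergence to one periodic trajectory. Already with two agents, the limit set can be a small translate of any continuum inside a face of that set. A quadratic penalty makes the drift square summable, and this is optimal. Any other fixed convex function of the size of the change either permits drift or can prevent cooperation.

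A convergence guarantee therefore needs a smaller class of costs or a different mechanism. Our examples do not address costs with Lipschitz gradient, such as the usual quadratic synchronisation cost. They also do not address jointly optimised schemes, or penalty schedules that are neither flat nor sharp uniformly in time.
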